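# DIFFERENTIABILITY OF THE UNCOVERED VOLUME IN THE PROBLEM OF COVERING A MEASURABLE REGION WITH IDENTICAL BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the volume $G$ of the part of a region $A$ left uncovered by $m$ identical balls, as a function of their centers and radius. Birgin, Laurain, Massambone, and Santana computed $\nabla G$ for planar Lipschitz regions and nondegenerate configurations. We prove their formula, with $A$ replaced by its set of density points, for every bounded measurable $A\subset\mathbb R^d$, $d\ge2$, outside a set of configurations of Hausdorff codimension at least $d$. If $m\ge2$ and $A$ has positive volume, the nondifferentiability set has codimension exactly $d$. For regions of finite perimeter we characterize the points of differentiability. If $d\ge3$, then for every bounded measurable $A$ the function $G$ has a second-order Taylor expansion almost everywhere. It belongs to $W^{2,2}_{\rm loc}$ when $d=3$, and to $W^{2,p}_{\rm loc}$ for all $p<d$ when $d\ge4$. For $m\ge2$ these exponents are optimal in this class of regions. In the plane, second-order expansions may fail on a set of positive measure, even if $A$ is open.

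**Keywords:** Covering problem, nonsmooth shape optimization, shape derivatives, spherical means.

**AMS subject classification:** 49Q12, 49J52, 28A75, 42B37

## 1. Introduction.

This work concerns the problem of covering a region $A\subset\mathbb R^d$ with $m$ balls $B(x_i,r)$ whose common radius is as small as possible. One may formulate it as the minimization of $r$ under the constraint that the uncovered volume $G$ vanishes. Nonlinear programming methods then require derivatives of $G$. Since $A$ may be known only through a membership oracle, it is desirable to know when these derivatives exist without assuming anything about $\partial A$.

In [8] the volume of a union of balls in $\mathbb R^d$ is differentiated along motions of distinct centers. Related formulae in two and three dimensions are given in [7] and [10]. No region $A$ is present in these works. In [2] the gradient of $G$ is computed for $d=2$ by means of bi-Lipschitz mappings. There, $A$ is a Lipschitz domain whose boundary meets the boundary of the union transversally, at finitely many smooth points. Tangent balls, superposed balls, and triple intersections are excluded, and a few of these cases are examined in examples. In [3] the Hessian is computed in the plane under the same kind of assumptions, and the extension to three dimensions is raised. In [4] the planar theory is developed for intersections of smooth sublevel sets, again away from singular situations. In [9] second derivatives of integrals over Laguerre cells are obtained under geometric hypotheses on the tessellation. In [15] the one-sided derivative of the volume of a union of nearly coincident translates of a set of finite perimeter is computed.

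In the present work, $A$ is an arbitrary bounded measurable set and $d\ge2$. We replace the assumptions of [2] by two conditions that are always sufficient for differentiability, and also necessary when $A$ has finite perimeter. The assumptions of [2] fail on hypersurfaces of the configuration space, such as $|x_1-x_2|=2r$. Ours fail only in codimension at least $d$, which is optimal for $m\ge2$ and every region of positive volume. We then show that second derivatives exist almost everywhere when $d\geq3$, still with no assumption on $\partial A$, and that this is false when $d=2$.

For a single ball, $\nabla G$ consists of spherical means of the indicator function of $A$. In that case our Sobolev bounds are direct consequences of known local smoothing estimates for the wave equation [5, 13]. Our dimension bound uses the sphere packing theorem of Wolff [20] and Oberlin [16]. With several balls, the means are taken over pieces of spheres that move with the configuration. We handle this by using the walls of a Voronoi cell as coordinates, so that the cell becomes part of the region to be covered. Voronoi decompositions of unions of balls are classical; see [3, 7, 8]. The reduction works here because the single-ball estimates are uniform over all measurable regions.

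Section 2 contains the statements. Section 3 treats first derivatives and the size of the singular set. Section 4 treats Sobolev regularity and second-order expansions. Section 5 gives three examples showing the limits of these results, and Section 6 lists some remaining questions.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\operatorname{Vol}$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, and $\chi_E$ for the indicator function of $E$. Balls are open. On spheres, $dz$ stands for $d\mathcal H^{d-1}(z)$, and $\sigma$ is the surface measure of the unit sphere $\mathbb S$. The Borel sets $A^1$ and $A^0$ consist of the points where $A$ has density $1$ and $0$. The essential boundary is $\partial^*A:=\mathbb R^d\setminus(A^0\cup A^1)$. Both $\partial^*A$ and $A\triangle A^1$ have volume zero. For $0<s<1$, $W^{s,p}$ is the Sobolev–Slobodeckij space. Positive constants $c,C$ may change from line to line.

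## 2. The continuous problem and main results.

Throughout, $d\ge2$, $m\ge1$, and $A\subset\mathbb R^d$ is bounded and measurable. A configuration is a point $w=(\boldsymbol x,r)$ of $\mathcal P:=\mathbb R^{md}\times(0,\infty)$. Set

$$\Omega=\Omega(w):=\bigcup_{i=1}^mB(x_i,r),\qquad G(w):=\operatorname{Vol}(A\setminus\Omega(w)).\tag{2.1}$$

Let $\Gamma_i:=\partial B(x_i,r)\setminus\Omega$, so that $\partial\Omega=\bigcup_i\Gamma_i$, and let $\nu_i(z):=(z-x_i)/r$. The formula to be proved is

$$\nabla G(w)=-\left(\int_{\Gamma_1\cap A^1}\nu_1\,dz,\ \dots,\ \int_{\Gamma_m\cap A^1}\nu_m\,dz,\ \int_{\partial\Omega\cap A^1}dz\right)^{\!\top}.\tag{2.2}$$

The relevant conditions are

$$\mathcal H^{d-1}(\partial\Omega\cap\partial^*A)=0,\tag{2.3}$$

$$\mathcal H^{d-1}(\Gamma_i\cap A^1)=0\quad\text{whenever }x_i=x_j\text{ for some }j\ne i.\tag{2.4}$$

**Theorem 2.1.**

(i) *If (2.3) and (2.4) hold at $w$, then $G$ is Fréchet differentiable at $w$ and (2.2) holds.*

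(ii) *If $A$ has finite perimeter, then $G$ has one-sided directional derivatives at every $w$, given by (3.3) below. It is differentiable at $w$ if and only if (2.3) and (2.4) hold.*

(iii) *The set of configurations where (2.3) or (2.4) fails has Hausdorff dimension at most $(m-1)d+1$. If $m\ge2$ and $\operatorname{Vol}(A)>0$, the set where $G$ is not differentiable has Hausdorff dimension exactly $(m-1)d+1$.*

For a Lipschitz domain, $A^1=A$ and $\partial^*A=\partial A$. Under the assumptions of [2], the centers are distinct and $\partial\Omega\cap\partial A$ is finite. Thus (i) contains [2, formula (2.3)].

**Theorem 2.2.** *Let $1\le p<\infty$.*

(i) *If $d=2$, then $\nabla G\in W^{s,p}_{\rm loc}(\mathcal P)$ for $0<s<\min\{1/2,2/p\}$. If $d=3$, then $G\in W^{2,2}_{\rm loc}(\mathcal P)$. If $d\ge4$ and $p<d$, then $G\in W^{2,p}_{\rm loc}(\mathcal P)$.*

(ii) *If $m\ge2$, $\operatorname{Vol}(A)>0$, $0<s\le1$, and $sp\ge d$, then $\nabla G\notin W^{s,p}_{\rm loc}(\mathcal P)$.*

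(iii) *For $d=2$ there is a bounded open $A$ such that $\nabla G\notin W^{s,p}_{\rm loc}(\mathcal P)$ for all $s\in(1/2,1]$ and $p\ge1$. For $d=3$ there is a bounded measurable $A$ such that $G\notin W^{2,p}_{\rm loc}(\mathcal P)$ for all $p>2$.*

A function $F$ has a *second-order expansion* at $w$ if $F(w+\delta w)=q(\delta w)+o(|\delta w|^2)$ for a polynomial $q$ of degree at most two. We then write $\frac12\nabla^2F(w)[\delta w]^2$ for the quadratic part of $q$. Introduce the Voronoi cells and the single-ball function

$$V_i:=\{y:\ |y-x_i|\le|y-x_j|\text{ for all }j\},\qquad U_E(y,r):=\operatorname{Vol}(E\cap B(y,r)).$$

**Theorem 2.3.** *Let $d\ge3$. For almost every $w\in\mathcal P$, each $U_{A\cap V_i}$, with $V_i$ held fixed, has a second-order expansion at $(x_i,r)$, and $G$ has a second-order expansion at $w$ with*

$$\nabla^2G(w)[\delta w]^2=-\sum_{i}\nabla^2U_{A\cap V_i}(x_i,r)[(\delta x_i,\delta r)]^2-\sum_{i<j}\int_{\Gamma_i\cap\Gamma_j\cap A^1}\frac{(\delta x_i\cdot\nu_i-\delta x_j\cdot\nu_j)^2}{\sqrt{1-(\nu_i\cdot\nu_j)^2}}\,d\mathcal H^{d-2}.\tag{2.5}$$

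*For $d=2$ there is a bounded open $A$ such that the configurations where $G$ has no second-order expansion form a set of positive measure.*

## 3. Proof of differentiability of G.

We measure directly the thin layer swept by the moving spheres. Write $f:=\chi_{A^1}$. For a perturbation $\delta w=(\delta\boldsymbol x,\delta r)$, set

$$\varepsilon:=|\delta r|+\max_i|\delta x_i|,\qquad B_i':=B(x_i+\delta x_i,r+\delta r),\qquad\Omega':=\bigcup_iB_i'.$$

### 3.1. Volume of thin layers.

**Lemma 3.1.** *Let $S\subset\mathbb R^d$ be a round sphere of dimension $k\in\{1,\dots,d-1\}$, and let $\operatorname{pr}$ be the nearest-point projection onto $S$. Suppose that a measurable set $D$ has density zero at $\mathcal H^k$-almost every point of a Borel set $E\subset S$. Then*

$$\operatorname{Vol}\{y\in D:\ \operatorname{dist}(y,S)\le\varepsilon,\ \operatorname{pr}(y)\in E\}=o(\varepsilon^{d-k}).$$

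*Proof.* Let $\eta>0$. Egorov's theorem gives $E'\subset E$ with $\mathcal H^k(E\setminus E')<\eta$ such that $\operatorname{Vol}(D\cap B(z,\rho))=o(\rho^d)$ uniformly for $z\in E'$. A maximal $\varepsilon$-separated subset of $E'$ has $O(\varepsilon^{-k})$ points. The balls of radius $3\varepsilon$ about these points cover the part of our set lying over $E'$, so this part has volume $o(\varepsilon^{d-k})$. The part lying over $E\setminus E'$ has volume at most $C\eta\varepsilon^{d-k}$. ∎

Fix $w$, and let $c_1,\dots,c_n$ be the distinct centers. Set $I_k:=\{i:x_i=c_k\}$, $S_k:=\partial B(c_k,r)$, and $\Sigma_k:=S_k\setminus\Omega$. On $S_k$ define

$$\nu(z):=(z-c_k)/r,\qquad v_k(z):=\delta r+\max_{i\in I_k}\delta x_i\cdot\nu(z).$$

By the triangle inequality,

$$B_i'\,\triangle\,B(c_k,r)\subset L_k:=\{y:\operatorname{dist}(y,S_k)\le\varepsilon\}\qquad\text{for }i\in I_k.\tag{3.1}$$

In particular, $G$ is locally Lipschitz.

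**Lemma 3.2.** *At every configuration $w$,*

$$G(w+\delta w)-G(w)=-\sum_{k=1}^n\int_{\Sigma_k}\int_0^{v_k(z)}f(z+t\nu(z))\,dt\,dz+o(\varepsilon).\tag{3.2}$$

*Proof.* The left-hand side equals $-\int f(\chi_{\Omega'}-\chi_\Omega)$, and by (3.1) the integrand vanishes outside $\bigcup_kL_k$. Write the points of $L_k$ as $y=z+t\nu(z)$ with $z\in S_k$ and $|t|\le\varepsilon$. Then $dy=(1+O(\varepsilon))\,dt\,dz$.

Discard those $z$ with $\operatorname{dist}(z,S_l)\le2\varepsilon$ for some $l\ne k$. Since $\mathcal H^{d-1}(S_k\cap S_l)=0$, they have measure $o(1)$, and the corresponding points $y$ have volume $o(\varepsilon)$. A remaining point $y$ lies in no other layer. For $l\ne k$ and $j\in I_l$, the statements $z\in B(c_l,r)$, $y\in B(c_l,r)$, and $y\in B_j'$ are then equivalent.

Consequently, if $z\notin\Sigma_k$, then $y\in\Omega\cap\Omega'$. If $z\in\Sigma_k$, then $y\in\Omega$ exactly when $t<0$, and $y\in\Omega'$ exactly when

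$$\min_{i\in I_k}|(r+t)\nu(z)-\delta x_i|<r+\delta r.$$

We have $|(r+t)\nu-\delta x_i|=r+t-\delta x_i\cdot\nu+O(\varepsilon^2)$. So the last condition is equivalent to $t<v_k(z)$, except for $t$ in an interval of length $O(\varepsilon^2)$. Integration gives (3.2). ∎

### 3.2. Directional derivatives of G.

A number $f_k^+(z)\in\{0,1\}$ is the *outer trace* of $f$ at $z\in S_k$ if the set $\{f\ne f_k^+(z)\}\setminus B(c_k,r)$ has density zero at $z$. The *inner trace* $f_k^-(z)$ is defined in the same way, using $\{f\ne f_k^-(z)\}\cap B(c_k,r)$. The two traces exist and agree exactly when $z\notin\partial^*A$, and then they equal $f(z)$.

**Theorem 3.3.** *Suppose that both traces exist $\mathcal H^{d-1}$-almost everywhere on each $\Sigma_k$. Then $G(w+\delta w)=G(w)+G'(w;\delta w)+o(\varepsilon)$, where*

$$G'(w;\delta w):=-\sum_{k=1}^n\int_{\Sigma_k}\big(f_k^+\max\{v_k,0\}+f_k^-\min\{v_k,0\}\big)\,dz.\tag{3.3}$$

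*Moreover, $G$ is differentiable at $w$ if and only if (2.3) and (2.4) hold, and then its gradient is (2.2).*

*Proof.* For $e\in\{0,1\}$, apply Lemma 3.1 with $E=\{z\in\Sigma_k:f_k^+(z)=e\}$ and $D=\{f\ne e\}\setminus B(c_k,r)$, and likewise on the inner side. This gives

$$\int_{\Sigma_k}\int_0^\varepsilon|f(z\pm t\nu)-f_k^\pm(z)|\,dt\,dz=o(\varepsilon).$$

Since $|v_k|\le\varepsilon$, the expansion follows from (3.2).

Under (2.3) we have $G'(w;\delta w)=-\sum_k\int_{\Sigma_k\cap A^1}v_k\,dz$. Under (2.4), the terms with more than one index in $I_k$ vanish. The other terms are linear in $\delta w$ and give (2.2).

Conversely, suppose that $G$ is differentiable at $w$. Then

$$G'(w;\delta w)+G'(w;-\delta w)=0\qquad\text{for all }\delta w.\tag{3.4}$$

We must exclude cancellation between the jumps $\phi_k:=f_k^+-f_k^-$. Fix $k$ and $b\in\mathbb R^d\setminus\{0\}$. Take $\delta r=a$, $\delta x_i=-b$ for $i\in I_k$, and $\delta x_i=0$ otherwise. Then (3.4) reads

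$$\int_{\Sigma_k}\phi_k\,|a-b\cdot\nu|\,dz=\beta|a|\quad\text{for all }a\in\mathbb R,\qquad\beta:=-\sum_{l\ne k}\int_{\Sigma_l}\phi_l\,dz.$$

Let $\mu_b$ be the image of the signed measure $\phi_k\chi_{\Sigma_k}dz$ under $z\mapsto b\cdot\nu(z)$. Differentiating twice in $a$, in the sense of distributions, shows that $\mu_b$ is $\beta$ times the Dirac mass at $0$. Hyperplane sections of $S_k$ are $\mathcal H^{d-1}$-null, so $\mu_b$ has no atoms. Hence $\mu_b=0$, and $\int_{\Sigma_k}\phi_ke^{ib\cdot\nu}dz=0$ for all $b\ne0$. By uniqueness of the Fourier transform, $\phi_k=0$ almost everywhere on $\Sigma_k$. This proves (2.3).

Finally, suppose that $I_k$ has at least two elements. Take $\delta x_i=b$ for one $i\in I_k$, and let all other components of $\delta w$ vanish. Then (3.4) gives $\int_{\Sigma_k\cap A^1}|b\cdot\nu|\,dz=0$, which proves (2.4). ∎

*Proof of Theorem 2.1(i) and (ii).* The traces exist almost everywhere on $\Sigma_k$ if (2.3) holds. If $A$ has finite perimeter, they exist almost everywhere on every sphere. Indeed, a $BV$ function on a Lipschitz domain has a one-sided limit in mean at $\mathcal H^{d-1}$-almost every boundary point [11, §5.3, Theorem 2]. We apply this to $f$ on the ball and on a surrounding annulus; the limits lie in $\{0,1\}$ because $f$ does. Both statements now follow from Theorem 3.3. ∎

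### 3.3. Estimates for a single ball.

For a polynomial $g$, define

$$M_gu(y,r):=\int_{\mathbb S}g(\theta)\,u(y+r\theta)\,d\sigma(\theta).$$

Let $J\subset(0,\infty)$ be a compact interval. We use a Littlewood–Paley decomposition $u=\sum_\lambda u_\lambda$, with $\lambda=1,2,4,\dots$. Thus $\hat u_1$ is supported in $|\xi|\le2$, and $\hat u_\lambda$ in $\lambda/2\le|\xi|\le2\lambda$ for $\lambda\ge2$. Moreover, $\|u_\lambda\|_p+\lambda^{-1}\|\nabla u_\lambda\|_p\le C\|u\|_p$.

Set $p_2:=4$ and $p_d:=2(d+1)/(d-1)$ for $d\ge3$. The following local smoothing theorem is due to Guth, Wang, and Zhang [13] for $d=2$, and to Bourgain and Demeter [5] for $d\ge3$; see also [1, §1.1].

**Theorem 3.4** ([5, 13]). *Let $p_d\le p<\infty$ and $\eta>0$. There is $C$ such that, whenever $\lambda\ge2$ and $\hat v$ is supported in $\lambda/2\le|\xi|\le2\lambda$,*

$$\|e^{\pm ir\sqrt{-\Delta}}v\|_{L^p(\mathbb R^d\times J)}\le C\lambda^{\frac{d-1}2-\frac dp+\eta}\|v\|_p.$$

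We need the following standard consequence, in which $\nabla$ acts on $(y,r)$.

**Lemma 3.5.** *Suppose that either $p_d\le p<\infty$ and $\gamma<d/p$, or $p=2$ and $\gamma=(d-1)/2$. Then*

$$\|M_gu_\lambda\|_{L^p(\mathbb R^d\times J)}+\lambda^{-1}\|\nabla M_gu_\lambda\|_{L^p(\mathbb R^d\times J)}\le C\lambda^{-\gamma}\|u\|_p.\tag{3.5}$$

*Proof.* We have

$$\partial_{y_k}M_gv=M_g\partial_kv,\qquad\partial_rM_gv=\sum_kM_{\theta_kg}\,\partial_kv.\tag{3.6}$$

It therefore suffices to show $\|M_gv\|_p\le C\lambda^{-\gamma}\|v\|_p$ when $v$ has the same frequency support as $u_\lambda$. For $\lambda=1$ this is Minkowski's inequality.

For fixed $r$, the operator $M_g$ is the Fourier multiplier $a(r\xi)$, where $a(\xi):=\int_{\mathbb S} g\,e^{i\theta\cdot\xi}d\sigma$. By stationary phase [18, §1.2], away from the origin

$$a(\xi)=\sum_\pm e^{\pm i|\xi|}a_\pm(\xi),\qquad|\partial^\alpha a_\pm(\xi)|\le C_\alpha|\xi|^{-\frac{d-1}2-|\alpha|}.\tag{3.7}$$

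Hence for $\lambda\geq2$ we have $M_gv(\cdot,r)=\sum_\pm K^\pm_{\lambda,r}*e^{\pm ir\sqrt{-\Delta}}v$, with $\|K^\pm_{\lambda,r}\|_1\le C\lambda^{-(d-1)/2}$ uniformly for $r\in J$. Apply Young's inequality, followed by Theorem 3.4 or by Plancherel's theorem. ∎

### 3.4. Size of the singular set.

The next lemma is the sphere packing theorem of Wolff [20] for $d=2$ and Oberlin [16] for $d\ge3$. We recall its derivation from local smoothing, which follows Wolff, in order to have the exact form that we need.

**Lemma 3.6.** *If $N\subset\mathbb R^d$ is a Borel set of volume zero, then $\mathcal E(N):=\{(y,r):M_1\chi_N(y,r)>0\}$ has Hausdorff dimension at most one.*

*Proof.* Suppose not. Since $\mathcal E(N)$ is Borel, Frostman's lemma gives $\alpha>1$ and a probability measure $\mu$, supported in a compact subset of $\mathcal E(N)$, that gives mass at most $C\rho^\alpha$ to every ball of radius $\rho$. Choose $p>\max\{d+1,p_d\}$ and $\gamma$ with $d+1-\alpha<\gamma p<d$.

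Let $u\in C_c^\infty(\mathbb R^d)$. Apply Morrey's inequality on the cubes of a grid of side $c/\lambda$ that meet the support of $\mu$. With (3.5) and a suitable $J$, this gives

$$\int|M_1u_\lambda|^pd\mu\le C\lambda^{d+1-\alpha}\int_{\mathbb R^d\times J}\big(|M_1u_\lambda|^p+\lambda^{-p}|\nabla M_1u_\lambda|^p\big)\le C\lambda^{d+1-\alpha-\gamma p}\|u\|_p^p.$$

Taking $p$th roots and summing over $\lambda$, we get $\int|M_1u|\,d\mu\le C\|u\|_p$. By monotone convergence, $\int M_1\chi_N\,d\mu\le C\operatorname{Vol}(O)^{1/p}$ for every open $O\supset N$. So this integral vanishes, although its integrand is positive on the support of $\mu$. ∎

*Proof of Theorem 2.1(iii).* If (2.3) or (2.4) fails, then $(x_i,r)\in\mathcal E(\partial^*A)$ for some $i$, or $x_i=x_j$ for some $i\ne j$. Each of these finitely many sets of configurations has dimension at most $(m-1)d+1$.

Now let $m\ge2$ and $\operatorname{Vol}(A)>0$. For every Borel set $E$, Fubini's theorem gives $\int M_1\chi_E(y,r)\,dy=\sigma(\mathbb S)\operatorname{Vol}(E)$. Hence the pairs $(y,r)\in\mathbb R^d\times[1,2]$ with $M_1\chi_{A^1}(y,r)>0$ and $M_1\chi_{\partial^*A}(y,r)=0$ form a set of positive measure. For such a pair, take $x_1=x_2=y$ and any $x_3,\dots,x_m$ at distance greater than $3$ from $A$. Then (2.3) holds and (2.4) fails, so $G$ is not differentiable, by Theorem 3.3. These configurations have positive measure in the subspace $\{x_1=x_2\}$, whose dimension is $(m-1)d+1$. ∎

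## 4. Proof of higher regularity of G.

Since $G$ is locally Lipschitz, Theorem 2.1 shows that (2.2) is also its weak gradient. In this section we transfer the single-ball estimates to $G$.

### 4.1. Voronoi walls as coordinates.

Fix $i$. For a configuration with distinct centers and for $j\ne i$, let

$$\rho_j:=|x_j-x_i|,\qquad n_j:=(x_j-x_i)/\rho_j,\qquad t_j:=n_j\cdot x_i+\rho_j/2.$$

Set $H(w):=(n_j,t_j)_{j\ne i}\in(\mathbb S\times\mathbb R)^{m-1}$ and $V(H):=\{y:n_j\cdot y\le t_j\text{ for }j\ne i\}$. Then $V_i=V(H(w))$ and $\Gamma_i=\partial B(x_i,r)\cap V_i$. When $m=1$ there is no variable $H$, and $V_1=\mathbb R^d$.

For fixed $x_i$, polar coordinates give $dx_j=2\rho_j^{d-1}dt_j\,d\sigma(n_j)$, and $\rho_j$ is bounded on compact sets. Hence for each compact $K\subset\mathcal P$ there are compact sets $J\subset(0,\infty)$ and $\Pi\subset(\mathbb S\times\mathbb R)^{m-1}$ such that, for every Borel function $\Psi\ge0$,

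$$\int_K\Psi(x_i,r,H(w))\,dw\le C\int_\Pi\int_{\mathbb R^d\times J}\Psi(y,r,H)\,dy\,dr\,dH.\tag{4.1}$$

In the inner integral on the right, the ball moves and the cell does not.

### 4.2. Sobolev regularity of ∇G.

Call $(s,p)$ *admissible* in the following cases:

- $d=2$, $4\le p<\infty$, and $0<s<2/p$;
- $d=3$ and $(s,p)=(1,2)$;
- $d\ge4$, $s=1$, and $2\le p<d$.

**Lemma 4.1.** *Let $(s,p)$ be admissible. For all Borel sets $E\subset A^1$ and all sufficiently small $\tau\in\mathbb R^{d+1}$,*

$$\|M_g\chi_E(\cdot+\tau)-M_g\chi_E\|_{L^p(\mathbb R^d\times J)}\le C|\tau|^s,$$

*where $C$ and the bound on $\tau$ are independent of $E$.*

*Proof.* We use Lemma 3.5 on a slightly larger interval, with $u=\chi_E$. Each $L^q$ norm of $u$ is bounded independently of $E$, and $M_gu=\sum_\lambda M_gu_\lambda$ in $L^p$.

If $d=2$, take $\gamma=s$. The norm in question is then at most $C\sum_\lambda\lambda^{-s}\min\{1,\lambda|\tau|\}\le C|\tau|^s$.

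If $d=3$, the multipliers of $\nabla M_g$ are bounded, by (3.6) and (3.7). Thus $\|\nabla M_gu\|_2\le C\|u\|_2$.

If $d\ge4$, then $p_d\le d$. So (3.5) gives $\|\nabla M_gu_\lambda\|_d\le C_\eta\lambda^\eta$ for every $\eta>0$, and also $\|\nabla M_gu_\lambda\|_2\le C\lambda^{-1/2}$. For $2\le p<d$ and small $\eta$, Hölder's inequality bounds $\|\nabla M_gu_\lambda\|_p$ by a negative power of $\lambda$. Summation gives $\|\nabla M_gu\|_p\le C$. ∎

*Proof of Theorem 2.2(i).* Let $(s,p)$ be admissible and let $K\subset\mathcal P$ be compact. Almost everywhere, each entry of (2.2) is a sum of terms $-r^{d-1}F(w)$, where

$$F(w):=\Phi(x_i,r,H(w)),\qquad\Phi(y,r,H):=M_g\chi_{A^1\cap V(H)}(y,r),\qquad g\in\{1,\theta_1,\dots,\theta_d\}.$$

With $w'=(\boldsymbol x',r'):=w+\delta w$, write

$$F(w')-F(w)=\big[\Phi(x_i',r',H(w))-\Phi(x_i,r,H(w))\big]+\big[\Phi(x_i',r',H(w'))-\Phi(x_i',r',H(w))\big].$$

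The first bracket has $L^p(K)$ norm at most $C\varepsilon^s$, by (4.1) and Lemma 4.1 with $E=A^1\cap V(H)$.

The second bracket is bounded by the measure of the set of $\theta\in\mathbb S$ for which $y=x_i'+r'\theta$ lies in $V(H(w))\triangle V(H(w'))$. The quantity

$$|y-x_j|^2-|y-x_i|^2=2\rho_j(t_j-n_j\cdot y)$$

changes by $O(\varepsilon)$ when the centers are perturbed. So any such $y$ satisfies $|n_j\cdot y-t_j|\le C\varepsilon/\rho_j$ for some $j\ne i$.

The image of $\sigma$ under $\theta\mapsto n_j\cdot\theta$ has density $c(1-t^2)^{(d-3)/2}$ on $(-1,1)$. Hence a slab of width $a$ meets $\mathbb S$ in measure at most $C\min\{1,a\}^\kappa$, where $\kappa=1/2$ if $d=2$ and $\kappa=1$ if $d\ge3$. Since $s\le\kappa$, the second bracket is at most $C\varepsilon^s\sum_{j\ne i}|x_j-x_i|^{-s}$. The sum belongs to $L^p(K)$ because $sp<d$. We conclude that

$$\|\nabla G(\cdot+\delta w)-\nabla G\|_{L^p(K)}\le C|\delta w|^s.\tag{4.2}$$

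For $d\ge3$ we have $s=1$ and $p>1$, so (4.2) gives $\nabla G\in W^{1,p}_{\rm loc}$. Smaller exponents follow by inclusion.

For $d=2$, let $p\ge1$ and $0<s<\min\{1/2,2/p\}$. Choose an admissible pair $(s',\max\{p,4\})$ with $s'>s$. By Hölder's inequality, (4.2) holds for $(s',p)$. Integrating its $p$th power against $|\delta w|^{-(2m+1)-sp}$ near the origin shows that $\nabla G\in W^{s,p}_{\rm loc}$. ∎

### 4.3. Second-order expansion of G.

We first treat one ball, and then compute the error made by keeping the cells fixed.

**Lemma 4.2.** *If $d\ge3$ and $E$ is bounded and measurable, then $U_E$ has a second-order expansion almost everywhere.*

*Proof.* A continuous function in $W^{2,p}_{\rm loc}$ of $n$ variables has a second-order expansion almost everywhere if $p>n/2$ [6]. For $d\ge4$, Theorem 2.2(i) with $m=1$ provides such an exponent, since $(d+1)/2<d$.

For $d=3$ the exponent $2$ is critical, and we use the wave equation. The Fourier transform of $\chi_{B(0,r)}$ is

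$$4\pi\big(|\xi|^{-3}\sin(r|\xi|)-r|\xi|^{-2}\cos(r|\xi|)\big).\tag{4.3}$$

Separating the low frequencies of $\chi_E$, we obtain $U_E=U_0+b_1+rb_2$. Here $U_0$ is smooth, and $b_1,b_2\in C(\mathbb R;H^2(\mathbb R^3))\cap C^1(\mathbb R;H^1(\mathbb R^3))$ solve $\partial_r^2b=\Delta b$. These functions are continuous. It suffices to treat one such solution $b$.

We use the $L^2$-differentiability of Sobolev functions. If $v\in H^k(\mathbb R^3)$, then for almost every $y_0$ there is a polynomial $q$ of degree at most $k$ such that $\rho^{-k}(v-q)(y_0+\rho\,\cdot)\to0$ in $H^k(B(0,3))$ as $\rho\to0$. This is [21, Theorem 3.4.2] applied to $v$ and its derivatives.

Fix $r_0$. For almost every $y_0$ we obtain such polynomials $q_0$ for $b(\cdot,r_0)$, with $k=2$, and $q_1$ for $\partial_rb(\cdot,r_0)$, with $k=1$. The polynomial

$$q:=q_0+(r-r_0)q_1+\tfrac12(r-r_0)^2\Delta q_0$$

has degree at most two and solves the wave equation. Hence so does

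$$b^\rho(y,t):=\rho^{-2}(b-q)(y_0+\rho y,r_0+\rho t),$$

and its Cauchy data tend to zero in $H^2(B(0,3))\times H^1(B(0,3))$.

Multiply these data by a cutoff supported in $B(0,3)$ and equal to one on $B(0,2)$. By finite speed of propagation, the solution is unchanged on $B(0,1)\times[-1,1]$. The energy estimate and the embedding $H^2(\mathbb R^3)\subset L^\infty$ show that $b^\rho\to0$ uniformly on this set. Thus $b$ has a second-order expansion at $(y_0,r_0)$, and Fubini's theorem finishes the proof. ∎

Let $Q(\delta w)$ denote the sum of integrals over $i<j$ in (2.5), and let $S_{ij}:=\partial B(x_i,r)\cap\partial B(x_j,r)$.

**Lemma 4.3.** *Let $d\ge3$. Suppose that $|x_i-x_j|\notin\{0,2r\}$ and $\mathcal H^{d-2}(S_{ij}\cap\partial^*A)=0$ for all $i\ne j$. Then*

$$G(w+\delta w)=\operatorname{Vol}(A)-\sum_iU_{A\cap V_i}(x_i+\delta x_i,r+\delta r)-\tfrac12Q(\delta w)+o(\varepsilon^2).$$

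*Proof.* The cells $V_i$ of $w$ partition $\mathbb R^d$ up to a null set. So we must show that

$$\operatorname{Vol}(A\cap W)=\tfrac12Q(\delta w)+o(\varepsilon^2),\qquad W:=\bigcup_i\big(V_i\cap(\Omega'\setminus B_i')\big).$$

We use the notation of Section 3.1, with $c_i=x_i$. If $y\in V_i\cap(B_j'\setminus B_i')$, then

$$r-\varepsilon\le|y-x_i|\le|y-x_j|\le r+\varepsilon.$$

Hence $W\subset\bigcup_{i<j}(L_i\cap L_j)$. For small $\varepsilon$, only pairs with $|x_i-x_j|<2r$ occur.

Fix such a pair. Then $S_{ij}$ is a sphere of dimension $d-2$. On $L_i\cap L_j$ use the coordinates $(z,a,b)\in S_{ij}\times[-\varepsilon,\varepsilon]^2$, where $z$ is the point of $S_{ij}$ nearest to $y$, $a=|y-x_i|-r$, and $b=|y-x_j|-r$. We have $|y-z|\le C\varepsilon$ and

$$dy=(1+O(\varepsilon))\,\frac{da\,db\,d\mathcal H^{d-2}(z)}{\sqrt{1-(\nu_i(z)\cdot\nu_j(z))^2}}.$$

For $k\ne i,j$, the bisector of $x_i,x_k$ differs from that of $x_i,x_j$. As $d-2\ge1$, this gives $\mathcal H^{d-2}(S_{ij}\cap S_k)=0$. At the cost of a volume $o(\varepsilon^2)$, we may therefore discard those $z$ within distance $(C+1)\varepsilon$ of a third sphere. The remaining points $y$ lie in no third layer, so none is counted for two pairs.

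If $z\notin\Gamma_i\cap\Gamma_j$, then $|y-x_k|<r-\varepsilon$ for some $k$. The same holds for every nearest center, so $y\notin W$.

If $z\in\Gamma_i\cap\Gamma_j$, then $|y-x_k|>r+\varepsilon$ for all $k\ne i,j$. In this case $y\in V_i$ means $a\le b$, and $y\in B_i'$ means $a<v_i(z)+O(\varepsilon^2)$. The same holds with the roles of $i$ and $j$ exchanged. Up to an area $O(\varepsilon^3)$, the section of $W$ over $z$ is thus

$$\{v_i\le a\le b<v_j\}\cup\{v_j\le b\le a<v_i\}.$$

This triangle has area $\frac12(v_i-v_j)^2=\frac12(\delta x_i\cdot\nu_i-\delta x_j\cdot\nu_j)^2$. Finally, Lemma 3.1 on $S_{ij}$, applied with $(E,D)=(S_{ij}\cap A^0,A)$ and $(S_{ij}\cap A^1,\mathbb R^d\setminus A)$, allows us to replace $f(y)$ by $f(z)$ with an error $o(\varepsilon^2)$. Integration in $z$ gives the result. ∎

*Proof of Theorem 2.3 for $d\ge3$.* The hypotheses of Lemma 4.3 hold for almost every $w$. To see this for the second hypothesis, translate all centers by $y$ and use

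$$\int_{\mathbb R^d}\mathcal H^{d-2}\big((S_{ij}+y)\cap\partial^*A\big)\,dy=\mathcal H^{d-2}(S_{ij})\operatorname{Vol}(\partial^*A)=0.$$

Fix $i$, and let $\mathcal B$ be the set of $(y,r,H)$ such that $U_{A\cap V(H)}$ has no second-order expansion at $(y,r)$. This set is Borel, because $U_{A\cap V(H)}(y,r)$ is jointly continuous and the coefficients of an expansion are limits of difference quotients. By Lemma 4.2, every section of $\mathcal B$ with $H$ fixed is null. Applying (4.1) to $\chi_{\mathcal B}$ shows that $U_{A\cap V_i}$ has a second-order expansion at $(x_i,r)$ for almost every $w$. Lemma 4.3 now gives the expansion of $G$ and (2.5). ∎

## 5. Analysis of three singular cases.

Example 5.1 proves Theorem 2.2(ii). Examples 5.2 and 5.3 prove Theorem 2.2(iii) and the planar statement of Theorem 2.3. Balls far from $A$ have no effect on $G$. It therefore suffices to take $m=2$ in the first example, and $m=1$, with $G=\operatorname{Vol}(A)-U_A$, in the other two.

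**Example 5.1 (superposed balls).** Let $\operatorname{Vol}(A)>0$. Write $x_1=y+v$ and $x_2=y-v$, with $|v|<1/2$. For a nonzero $\zeta\ge0$ in $C_c^\infty((1,2))$, Fubini's theorem gives

$$F(v):=\iint\zeta(r)\big(\operatorname{Vol}(A)-G\big)\,dy\,dr=\operatorname{Vol}(A)\int\zeta(r)\operatorname{Vol}\big(B(v,r)\cup B(-v,r)\big)\,dr.$$

The first integrand has compact support in $(y,r)$. The union has volume

$$\operatorname{Vol}(B(0,r))+c\int_0^{|v|}(r^2-t^2)^{(d-1)/2}\,dt.$$

Hence $\nabla F(v)=a(v)\,v/|v|$, with $a$ smooth and positive.

Suppose that $\nabla G\in W^{s,p}_{\rm loc}$. Integration in some of the variables against a smooth cutoff is bounded on $L^p$ and $W^{1,p}$, and hence on $W^{s,p}$ by interpolation. So $v/|v|$ belongs to $W^{s,p}$ near the origin. By homogeneity, the annulus $2^{-k-1}<|v|<2^{-k}$ contributes $c\,2^{k(sp-d)}$ to the $p$th power of its seminorm. Therefore $sp<d$.

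**Example 5.2 (an open planar region).** For $k\ge3$ set

$$\eta_k:=2^{-2^k},\qquad\ell_k:=\eta_k^k,\qquad h_k:=\eta_k\ell_k,\qquad D_k:=\bigcup_{n\in\mathbb Z}(n\ell_k,n\ell_k+h_k).$$

Let $D:=(0,1)\cap\bigcup_kD_k$ and $A:=D\times(-5,5)$. The compact set

$$T:=\{\tau\in[1/2,1]:\ \operatorname{dist}(\tau,D_k)\ge h_k\text{ for all }k\}$$

has length at least $\frac12(1-3\sum_k\eta_k)>0$. So the set $K$ of $(y,r)$ with $r\in[2,3]$, $|y_2|\le1$, and $\tau:=y_1+r\in T$ is compact and has positive measure.

Fix $(y,r)\in K$. For $\rho$ near $r$,

$$U_A(y,\rho)=2\int_D\psi(\rho,t)\,dt,\qquad\psi(\rho,t):=\sqrt{\max\{\rho^2-(t-y_1)^2,0\}},$$

and $1<t-y_1<4$ on $D$. Let $h=h_k$ and $\Lambda(t):=\psi(r+h,t)+\psi(r-h,t)-2\psi(r,t)$. Where $\psi>0$ we have $\partial_\rho^2\psi=-(t-y_1)^2\psi^{-3}$. For $t\in D$ it follows that

$$\Lambda(t)\le\begin{cases}-c\,h^2(\tau-t+h)^{-3/2}&\text{if }t\le\tau-h,\\ C\,h^{1/2}&\text{if }|t-\tau|<h,\\ 0&\text{if }t\ge\tau+h.\end{cases}$$

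The interval $(\tau-2\ell_k,\tau)$ contains a component of $D_k$, which lies to the left of $\tau-h$. Its contribution to $\int_D\Lambda$ is at most $-ch^3\ell_k^{-3/2}=-ch^{3/2}\eta_k^{3/2}$.

The interval $(\tau-h,\tau+h)$ misses $D_l$ for $l\le k$. For $l>k$ it meets $D_l$ in length at most $4h\eta_l$, because $\ell_l\le h$. Its contribution is therefore at most $Ch^{3/2}\eta_k^2$. For large $k$ we obtain, uniformly on $K$,

$$U_A(y,r+h_k)+U_A(y,r-h_k)-2U_A(y,r)\le-c\,h_k^{\frac32+\frac3{2k+2}}.$$

A second-order expansion would make the left-hand side $O(h_k^2)$, so there is none at any point of $K$. Likewise, $\nabla U_A\in W^{s,p}_{\rm loc}$ would make its $L^p(K)$ norm $O(h_k^{1+s})$, which is impossible for $s>1/2$.

**Example 5.3 (dimension three).** We adapt Fefferman's argument [12], whose use against lossless $L^p$ estimates for waves is known; see [19]. The arrangement of tubes is the one in [14, 19].

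Let $B_0:=B(0,10)$. For $u\in L^\infty(B_0)$, extended by zero, set

$$N_p(u):=\|\cos(r\sqrt{-\Delta})u\|_{L^p(B_0\times(3,4))}\in[0,\infty].$$

By (4.3), $\partial_r(r^{-1}\partial_rU_A)=4\pi\cos(r\sqrt{-\Delta})\chi_A$. So we need $A\subset B_0$ with $N_p(\chi_A)=\infty$ for all $p>2$.

*The tubes.* For $a\in\{0,1\}^n$ and an interval $I$, define

$$l_a(t):=\sum_{k=1}^na_k2^{-k}\Big(t-\frac kn\Big),\qquad T_a(I):=\{y:\ y_1\in I,\ 0<y_2-l_a(y_1)<2^{-n},\ 0<y_3<1\}.$$

If $a$ and $a'$ first differ at the index $k$, then for $t\ge2$

$$|l_a(t)-l_{a'}(t)|\ge\Big(t-\frac kn\Big)\Big(2^{-k}-\sum_{j=k+1}^n2^{-j}\Big)\ge2^{-n}.$$

Hence the sets $T_a((2,5))\subset B_0$ are disjoint.

If $(k-1)/n\le t\le k/n$, the terms of $l_a(t)$ with index at least $k$ have total size at most $4\cdot2^{-k}/n$. The sum of the other terms takes at most $2^{k-1}$ values. So the section of $Z:=\bigcup_aT_a((0,1))$ at $y_1=t$ has area at most $4/n+2^{k-1-n}$. Thus

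$$\operatorname{Vol}(Z)\le5/n,\qquad\text{while}\qquad\sum_a\operatorname{Vol}(T_a((0,1)))=1.$$

*The waves.* Let $e_a$ be the unit vector in the direction $(1,l_a',0)$. These vectors are distinct, and their first coordinates lie in $(1/\sqrt2,1]$. Let $\phi_a$ be the indicator function of $T_a((2,5))$, and set $u:=\sum_ae^{i\lambda e_a\cdot y}\phi_a$. Then $|u|\le1$.

As $\lambda\to\infty$ we have $|\lambda e_a+\xi|-\lambda\to e_a\cdot\xi$. Plancherel's theorem and dominated convergence give, in $L^2(\mathbb R^3\times(3,4))$,

$$\cos(r\sqrt{-\Delta})u=\frac12\sum_ae^{i\lambda e_a\cdot y}\big[e^{i\lambda r}\phi_a(y+re_a)+e^{-i\lambda r}\phi_a(y-re_a)\big]+o(1).$$

For $y\in Z$ and $3<r<4$ we have $\phi_a(y-re_a)=0$, while $\phi_a(y+re_a)=1$ if $y\in T_a((0,1))$. In the squared $L^2(Z\times(3,4))$ norm, the cross terms tend to zero by the Riemann–Lebesgue lemma. So this squared norm has lower limit at least $1/4$. By Hölder's inequality, for $p>2$ and large $\lambda$,

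$$N_p(u)\ge\tfrac13(n/5)^{1/2-1/p}.$$

Split $u$ into the positive and negative parts of its real and imaginary parts, and write each part as an integral of indicators of its level sets. This gives $N_p(u)\le4\sup_{E\subset B_0}N_p(\chi_E)$. Since $n$ is arbitrary, the supremum is infinite.

*A single region.* The measurable subsets of $B_0$, modulo null sets, form a complete metric space for the distance $\operatorname{Vol}(E\triangle E')$. The set $\{E:N_p(\chi_E)\le k\}$ is closed, by $L^2$ continuity and Fatou's lemma.

Suppose that it contains a ball of radius $\eta$ about some $E_0$. The identity $\chi_E=\chi_{E_0\cup E}-\chi_{E_0\setminus E}$ then gives $N_p(\chi_E)\le2k$ whenever $\operatorname{Vol}(E)<\eta$. Every measurable subset of $B_0$ is a disjoint union of a bounded number of such sets, which contradicts the preceding paragraph.

These closed sets are therefore nowhere dense. Baire's theorem, applied with $k,j\in\mathbb N$ and $p=2+1/j$, gives a region $A$ with $N_p(\chi_A)=\infty$ for all $p>2$.

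## 6. Conclusions and future works.

Once $A$ is replaced by $A^1$, the gradient formula of [2] holds for every bounded measurable region in every dimension $d\ge2$, outside a set of codimension at least $d$. Differentiability can fail only when the exposed part of a repeated sphere meets $A^1$, or when $\partial\Omega$ meets $\partial^*A$, in a set of positive surface measure. At second order the dimension matters: some assumption on the region is needed in the plane, whereas boundedness and measurability suffice almost everywhere when $d\ge3$.

We have not settled the planar endpoint $s=1/2$, $p<4$, in Theorem 2.2. For $d=3$, the critical $L^3$ local smoothing estimate of the preprint [17], which is not used above, can replace Theorem 3.4 in the fractional argument of Section 4.2 to give $\nabla G\in W^{s,3}_{\rm loc}$ for all $s<1$. It would also be of interest to approximate the single-ball terms in (2.5) using only a membership oracle for $A$.
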